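# Repelling-Attracting Hamiltonian Monte Carlo on Generalized Modes: The Worst-Case Jump Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repelling-attracting Hamiltonian Monte Carlo (RAHMC) was proposed, in part, for targets whose modes are submanifolds. We determine, up to logarithms, the best possible guarantee on how often it jumps between such modes. Let $\pi_\sigma\propto\exp(-V/\sigma^2)$ on $\mathbb R^d$, where $V$ is a confining Morse–Bott potential whose local minima form two $k$-dimensional manifolds of equal height. We fix $V$, let $\sigma\to0$, and use a scalar mass matrix. For the exact dynamics, some friction and trajectory length always give a stationary jump probability of order at least $\sigma^{\min(k,d-k)}$. For every $1\le k\le d-1$, we construct a potential with two concentric spherical modes on which no friction and no trajectory length improve this by more than a power of $\log(1/\sigma)$. When $k\ge d/2$, random-walk Metropolis already attains this rate. When $d\ge2k+2$, a quartic potential gives the upper bound $O(\sigma^k)$ without logarithms, and that bound also holds for the leapfrog implementation with any step size and any preset friction schedule.

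## 1 Introduction

Suppose that we wish to sample from
$$\pi_\sigma(q)\propto\exp\big(-V(q)/\sigma^2\big),\qquad q\in\mathbb R^d,$$
where $\sigma$ is small and $V$ is minimized on two disjoint $k$-dimensional manifolds. The mass of $\pi_\sigma$ lies in two tubes of width about $\sigma$, and a Markov chain cannot mix until it has moved between them. Exact Hamiltonian Monte Carlo (HMC) conserves energy, so it makes this move with probability at most $Ce^{-c/\sigma^2}$.

The RAHMC algorithm of Vishwanath and Tak (2024) applies negative friction during the first half of a trajectory and positive friction during the second half. Its authors call such manifolds *generalized modes*. They argue that RAHMC facilitates transitions between them (their Section 3.2), and they support this with experiments on concentric and nested hypersurfaces (their Section 4.2). They prove no transition rate for RAHMC, and their energy-drift bound assumes a Morse potential, which excludes generalized modes.

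Scaling the momentum up and then down within a trajectory goes back to Neal (1996, 2011) and was developed by Park (2021). Mangoubi, Pillai and Smith (2018) bound the conductance of HMC using conservation of energy, which is unavailable for RAHMC. Eichhorn et al. (2026) report large RAHMC energy errors in lattice gauge simulations. For tempering chains, Son (2026) proves polynomial spectral gaps at low temperature, with isolated nondegenerate minima on a torus. We know of no earlier upper or lower bound on the rate at which RAHMC moves between modes of positive dimension.

We work with a scalar mass matrix and with the two-mode potentials defined in Section 2.3. Our contributions are as follows.

- **A guarantee.** For every such potential, exact RAHMC can be tuned to jump with probability at least $c\sigma^{\min(k,d-k)}$ (Proposition 3.1).
- **A matching example.** For every $1\le k\le d-1$, there is one potential on which exact RAHMC exceeds this rate by at most a polylogarithmic factor, uniformly over all frictions and all trajectory lengths (Proposition 3.2). This is the main result.
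- **An extension to other schemes.** For $d\ge2k+2$, the exponent $k$ cannot be improved by discretization or by any preset friction schedule (Proposition 3.3 and Example 3.1).

**Notations.** We write $z=(q,p)$ for a point of phase space and $F(q,p)=(q,-p)$ for the momentum flip. A dot over a symbol is a time derivative. For a symmetric matrix $B$, its positive part is $B_+$. Unless stated otherwise, the positive constants $c,C$ depend only on $V$ and may change between lines.

## 2 Background

### 2.1 Repelling-Attracting Hamiltonian Monte Carlo

Let $H(q,p)=V(q)+|p|^2/2$, and let $\Phi_t^\pm$ be the flows of
$$\dot q=p,\qquad \dot p=-\nabla V(q)\pm\gamma p .$$
We call $\Phi^+$ the repelling flow and $\Phi^-$ the attracting flow. For a friction $\gamma>0$ and a length $T=2\tau$, put
$$S=F\circ\Phi^-_\tau\circ\Phi^+_\tau .$$
From the state $q$, RAHMC draws $p\sim\mathcal N(0,\sigma^2I)$ and computes $z'=(q',p')=S(z)$. It moves to $q'$ with probability $\min\{1,e^{(H(z)-H(z'))/\sigma^2}\}$.

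This is the algorithm for the potential $V/\sigma^2$ and any mass matrix $mI$, after dividing time by $\sigma\sqrt m$ and multiplying momentum by $\sigma/\sqrt m$.

### 2.2 Key properties

We use three known facts (Vishwanath and Tak, 2024, Section 3; McLachlan and Perlmutter, 2001).

**P1. Reversibility.** We have $F\circ\Phi_t^-=\Phi^+_{-t}\circ F$. Hence $S$ is an involution, and
$$\Phi^+_\tau(z')=F\,\Phi^+_\tau(z).\tag{1}$$
In words, the repelling trajectories from $z$ and from $z'$ reach the same position at time $\tau$, with opposite velocities.

**P2. Conformal symplecticity.** The flow $\Phi_t^\pm$ multiplies the symplectic form by $e^{\pm\gamma t}$ and volume by $e^{\pm d\gamma t}$. Hence $S$ preserves volume.

**P3. Energy.** Along $\Phi^\pm_t$ we have $\dot H=\pm\gamma|p|^2$. When $V\ge0$, both flows therefore exist for all time.

### 2.3 Targets with generalized modes

For $1\le k\le d-1$, let $\mathcal V_{k,d}$ be the class of smooth functions $V:\mathbb R^d\to[0,\infty)$ satisfying the following.

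- **(A1)** $V(q)\to\infty$ as $|q|\to\infty$, and $e^{-V}$ is integrable.
- **(A2)** $V$ is Morse–Bott. That is, its critical set is a finite disjoint union of compact connected submanifolds, and $\nabla^2V$ is nondegenerate in their normal directions.
- **(A3)** The local minimizers form exactly two of these manifolds, $M_1$ and $M_2$. Both have dimension $k$, and $V=0$ on both.

Let $D$ be the set of points closer to $M_1$ than to $M_2$. By Laplace's method, $\pi_\sigma(D)$ stays bounded away from $0$ and $1$, and
$$Z_\sigma:=\int e^{-H/\sigma^2}dz\asymp\sigma^{2d-k}.\tag{2}$$
The *jump probability* is the probability that one step of the stationary chain goes from $D$ to its complement:
$$J_\sigma(\gamma,T)=\frac1{Z_\sigma}\int \mathbf 1\{q\in D,\ q'\notin D\}\,e^{-\max\{H(z),H(z')\}/\sigma^2}\,dz.\tag{3}$$

Using $\mathbf 1_D$ as a test function shows that the spectral gap is at most $CJ_\sigma$. Also, a chain started from $\pi_\sigma(\cdot\mid D)$ leaves $D$ within $n$ steps with probability at most $CnJ_\sigma$. An upper bound on $J_\sigma$ is thus a lower bound on relaxation and mixing times.

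Since $S$ preserves volume, for small $\sigma$ and any $s>0$ the set $\{\max\{H(z),H(z')\}>s^2\}$ contributes to (3) at most
$$2e^{-s^2/2\sigma^2}Z_{\sqrt2\sigma}/Z_\sigma\le Ce^{-s^2/2\sigma^2}.\tag{4}$$

## 3 Jumping Between Generalized Modes

### 3.1 Motivation

The following picture is heuristic and is not used in the proofs.

**Moderate friction pays for the dimension of a mode.** Near a mode, the normal coordinates oscillate, and their energy grows like $\sigma^2e^{\gamma t}$. The tangential coordinates feel no restoring force, and their energy grows like $\sigma^2e^{2\gamma t}$. A typical particle is therefore thrown off a curved mode by centrifugal force before its normal oscillation becomes large. Such a trajectory has no reason to satisfy (1) together with a trajectory from the other mode. To avoid being thrown off, the particle needs a tangential momentum of size $\sigma^2$, which has probability about $\sigma^k$.

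**Large friction pays for the codimension.** As $\gamma\to\infty$, the force has no time to act and RAHMC becomes a random walk. A random-walk step of unit size lands in the other tube with probability about $\sigma^{d-k}$.

### 3.2 The best possible guarantee

We first show that both rates are available on every target in the class.

**Proposition 3.1 (Guaranteed jump probability).** *Let $V\in\mathcal V_{k,d}$, and let $\kappa$ be the smallest nonzero eigenvalue of $\nabla^2V$ on $M_1\cup M_2$.*

*(i) Fix $0<\gamma<2\sqrt\kappa$. There is $c=c(V,\gamma)>0$ such that, for all small $\sigma$,*
$$J_\sigma\Big(\gamma,\ \tfrac4\gamma\log\tfrac1\sigma\Big)\ge c\,\sigma^k .$$

*(ii) There is $c=c(V)>0$ such that, for all small $\sigma$,*
$$\liminf_{\gamma\to\infty}J_\sigma\Big(\gamma,\ \tfrac2\gamma\log\big(1+\tfrac\gamma{2\sigma}\big)\Big)\ge c\,\sigma^{d-k}.$$
*Random-walk Metropolis with proposal $\mathcal N(q,I)$ also has jump probability at least $c\sigma^{d-k}$.*

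The main result shows that, in the worst case, no tuning improves on the better of these two exponents.

**Proposition 3.2 (No tuning does better).** *For every $1\le k\le d-1$, there are $K>0$ and $V\in\mathcal V_{k,d}$ with the following properties. The Hessian of $V$ is bounded, and its modes are concentric $k$-spheres. For all sufficiently small $\sigma$, simultaneously for all $\gamma,T>0$,*
$$J_\sigma(\gamma,T)\le C\,\sigma^{\theta k+(1-\theta)(d-k)}\log^{8d}(1/\sigma),$$
*where*
$$\theta=\theta(\gamma)=\begin{cases}1,&\gamma\le2\sqrt K,\\[2pt] \dfrac{\gamma-\sqrt{\gamma^2-4K}}{\gamma+\sqrt{\gamma^2-4K}},&\gamma>2\sqrt K.\end{cases}$$
*Consequently, for this potential,*
$$c\,\sigma^{\min(k,d-k)}\le\sup_{\gamma,T>0}J_\sigma(\gamma,T)\le C\,\sigma^{\min(k,d-k)}\log^{8d}(1/\sigma).$$

**Remark 3.1.** We note three consequences for this potential.

(i) Exact RAHMC needs at least $c\sigma^{-\min(k,d-k)}\log^{-8d}(1/\sigma)$ iterations to mix, however long its trajectories are. The same holds if $(\gamma,T)$ is redrawn at each iteration independently of the state, since the jump probability is then an average.

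(ii) The construction has $\kappa=K$. By Proposition 3.1(i), the exponent $k$ is attained at every fixed $\gamma<2\sqrt K$.

(iii) For $k\ge d/2$, no tuning jumps more often than random-walk Metropolis, up to logarithms. This includes hypersurfaces. For hypersurfaces with $d\ge3$, every $\gamma\le2\sqrt K$ is worse than the random walk by a factor of at least $\sigma^{-(d-2)}$, up to logarithms.

### 3.3 Extension to leapfrog integrators and friction schedules

We call $S$ a *friction scheme* if it is a volume-preserving involution obtained by composing finitely many maps of the following kinds:

- drifts $(q,p)\mapsto(q+ap,p)$;
- kicks $(q,p)\mapsto(q,p-a\nabla V(q))$;
- scalings $(q,p)\mapsto(q,ap)$ with $a\ne0$;
- flows $\Phi^\pm_t$ with any friction.

The parameters may differ between maps and may depend on $\sigma$ and $V$, but not on the state. This class contains Algorithm 1 of Vishwanath and Tak (2024) at every step size, as well as Neal's tempered trajectories, in both cases with scalar mass. We define $J_\sigma(S)$ by (3).

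**Proposition 3.3 (An angular momentum barrier).** *Write $q=(x,y)$ with $x\in\mathbb R^{j+1}$ and $j\ge1$. Suppose that $V\in\mathcal V_{k,d}$ depends on $x$ only through $|x|$, that $M_1\subset\{x\ne0\}$, and that $M_2\subset\{x=0\}$. Then, for all small $\sigma$,*
$$\sup_S J_\sigma(S)\le C\sigma^j,$$
*where the supremum is over all friction schemes.*

The proof uses the scaling of angular momentum under conformal dynamics (McLachlan and Perlmutter, 2001). That conserved quantities can obstruct a Hamiltonian sampler has been noted before, for example by Robnik et al. (2022). Here the obstruction persists although the momentum is fully resampled at every iteration.

**Example 3.1 (Spheres in orthogonal subspaces).** Let $d\ge2k+2$, write $q=(x,u,w)$ with $x,u\in\mathbb R^{k+1}$, and take
$$V=\tfrac14\big(|x|^2+|u|^2-1\big)^2+|x|^2|u|^2+\tfrac12|w|^2 .$$
The critical manifolds have $w=0$ and $(|x|,|u|)$ equal to $(1,0)$, $(0,1)$, $(0,0)$ or $(\frac12,\frac12)$. All four are nondegenerate, and only the first two are minima. Propositions 3.1 and 3.3 give
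$$\sup_SJ_\sigma(S)\asymp\sigma^k .$$

If instead $k+4\le d<2k+2$, put $j=d-k-3$. Take $x,u\in\mathbb R^{j+1}$ and $w\in\mathbb R^{k-j+1}$, and replace $\frac12|w|^2$ by $\frac14(|w|^2-1)^2$. The modes again have dimension $k$, and every friction scheme satisfies $J_\sigma(S)\le C\sigma^{d-k-3}$.

## 4 Concluding Remarks

On $\mathcal V_{k,d}$, friction raises the jump probability of exact HMC from exponentially small to polynomially small. The best exponent that can be guaranteed for exact RAHMC is $\min(k,d-k)$. This is a worst-case statement, and particular targets may be easier. The nonsmooth $\ell_1$ targets in the original experiments are not in our class.

Three questions remain open. Our examples use rotational symmetry, so they do not cover a non-scalar mass matrix chosen for the target. For general friction schemes with $d<2k+2$, our upper and lower exponents differ by up to three. Finally, Proposition 3.1 controls the flow between the two modes, and it does not give an upper bound on the full mixing time.

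## 5 Proofs

### 5.1 Proof of Proposition 3.1

Let $W_i$ be the set of $z$ for which $\Phi_t^-(z)$ approaches $M_i\times\{0\}$ as $t\to\infty$. For part (i), we find the decay rate of $H$ on $W_i$, show that $W_1$ meets $FW_2$, and then change variables. Step 4 proves part (ii).

**Step 1: Decay of the energy.** Kassing and Weissmann (2024) obtain the local rate with an arbitrarily small loss in the exponent. We need it without loss, and we use a Lyapunov function built from the nearest-point projection, as in Gupta and Wojtowytsch (2024).

Near $M_i$, let $n(q)=\frac12\nabla\operatorname{dist}(q,M_i)^2$. The function $\operatorname{dist}(q,M_i)^2-|q|^2$ is an infimum of affine functions, so it is concave and $\nabla n\preceq I$. Taylor expansion gives
$$V\ge\tfrac\kappa2|n|^2-C|n|^3,\qquad n\cdot\nabla V=2V+O(|n|^3).$$
Since $\gamma^2<4\kappa$, the function $G=H+\frac\gamma2\,n\cdot p$ is comparable to $H$ on a small sublevel set of $H$. That set is forward invariant under $\Phi^-$, and on it
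$$\dot G=-\gamma|p|^2+\tfrac\gamma2\big(p\cdot(\nabla n)p-\gamma\, n\cdot p-n\cdot\nabla V\big)\le-\gamma G+CG^{3/2}.$$
Hence $\frac{d}{dt}(G^{-1/2}-C/\gamma)\ge\frac\gamma2(G^{-1/2}-C/\gamma)$. If $G(0)$ is small, this gives $G(t)\le Ce^{-\gamma t}$.

It follows that $W_i$ is open. By compactness, on each compact subset of $W_i$ there is a constant such that
$$H(\Phi^-_t z)\le Ce^{-\gamma t}\qquad(t\ge0).\tag{5}$$

**Step 2: The sets $W_1$ and $FW_2$ intersect.** We first show that $W_1\cup W_2$ is dense, by the standard saddle-avoidance argument (cf. Lee et al., 2016).

A bounded attracting trajectory converges to an equilibrium if $V$ is $C^2$ and $|V-V(q^*)|\le C|\nabla V|^2$ near each critical point $q^*$ (Bégout, Bolte and Jendoubi, 2015, Section 4). Boundedness follows from (A1), and the inequality follows from (A2).

At a critical point outside $M_1\cup M_2$, the Hessian has a negative eigenvalue. The derivative of $\Phi_1^-$ at that equilibrium therefore has an eigenvalue larger than one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay in a small neighborhood of the equilibrium lie in a $C^1$ submanifold of positive codimension. Finitely many such neighborhoods cover these equilibria. The complement of $W_1\cup W_2$ thus lies in countably many diffeomorphic images of null sets, which proves density.

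Now suppose that $W_1\cap FW_2=\emptyset$, and let $\mathcal C$ be the closure of $W_1$. The open set $FW_1$ misses $W_2$, so by density it lies in $\mathcal C$. Hence $F\mathcal C=\mathcal C$.

The set $\mathcal C$ is invariant under $\Phi_t^-$ for all real $t$. By P1 it is also invariant under $\Phi^+_t$. As $\mathcal C$ is closed, the Lie–Trotter formula makes it invariant under the flows of the sum and the difference of these two vector fields. Up to time changes, those are the Hamiltonian flow and the dilations $(q,p)\mapsto(q,ap)$ with $a>0$.

Choose $q_i\in M_i$. The set $W_1$ contains $(q_1,p)$ for all small $p$, so $\mathcal C$ contains $(q_1,p)$ for all $p$. Run the Hamiltonian flow for time $t$ from $(q_1,(q_2-q_1)/t)$. As $t\to0$, the final position tends to $q_2$. Contracting the final momentum to zero shows that $(q_2,0)\in\mathcal C$. This is impossible, because $W_2$ is a neighborhood of $(q_2,0)$ disjoint from $W_1$.

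**Step 3: Change of variables.** Fix a closed ball in the open set $W_1\cap FW_2$, and recall that $e^{-\gamma\tau}=\sigma^2$. For $m$ in the ball, put $z=F\Phi^-_\tau(m)$. By P1, $\Phi^+_\tau(z)=Fm$, and so $z'=F\Phi_\tau^-(Fm)$.

By (5), both $H(z)$ and $H(z')$ are at most $C\sigma^2$. For small $\sigma$ we also have $q\in D$ and $q'\notin D$. By P2, these points $z$ fill a set of volume $c\sigma^{2d}$. Equations (2) and (3) give $J_\sigma\ge c\sigma^k$.

**Step 4: Large friction.** Fix $\sigma$ and $(q,p)$, take $T$ as in (ii), and put $\Gamma(t)=\gamma\min(t,T-t)$. Then $\int_0^Te^{\Gamma}dt=1/\sigma$, and along the RAHMC trajectory
$$p_t=e^{\Gamma(t)}\Big(p-\int_0^te^{-\Gamma(t')}\nabla V(q_{t'})\,dt'\Big).$$
As long as $|q_t-q|\le(|p|+1)/\sigma$, the inner integral is $O(T)$. Since $T\to0$ as $\gamma\to\infty$, the trajectory stays in this ball for large $\gamma$, and
$$S(q,p)\to(q+p/\sigma,\,-p).$$
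The limiting map defines the random walk in the statement.

Restrict (3) to $\operatorname{dist}(q,M_1)<\sigma$ and $\operatorname{dist}(q+p/\sigma,M_2)<\sigma$. This set has volume at least $c\sigma^{d+2(d-k)}$, and both limiting energies on it are at most $C\sigma^2$. By (2), the random walk has jump probability at least $c\sigma^{d-k}$. Fatou's lemma gives the claim for RAHMC. ∎

### 5.2 Proof of Proposition 3.2

We first construct $V$ and state a lemma saying that two trajectories driven by centrifugal force never meet. We then deduce that a low-energy jump requires small angular momentum and a long trajectory. Finally, we bound the volume of the initial states with these properties.

**Step 1: The potential.** Let $\delta\le1/10$ be a small absolute constant, to be fixed by Lemma 5.1. Put $\rho_1=\delta$ and $\rho_2=1$. For $q=(x,y)\in\mathbb R^{k+1}\times\mathbb R^{d-k-1}$, set
$$V(q)=v(|x|)+\tfrac K2|y|^2 .$$
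Here $v\ge0$ extends to a smooth even function and has the following properties.

- **(V1)** Its critical points on $[0,\infty)$ are $0$, $\delta$, one point of $(\delta,2\delta)$, and $1$. All are nondegenerate, and $v(\delta)=v(1)=0$.
- **(V2)** The function $b(r)=v(r)-\frac12(r-1)^2$ satisfies $|b|\le C_0$ and $|b'|\le C_0/\delta$ on $[0,2\delta]$, with $C_0$ absolute. It satisfies $|b|,|b'|\le\delta^2$ on $[1-\delta,1+\delta]$, and it vanishes elsewhere.
- **(V3)** Near each $\rho_i$ we have $v(r)=\frac K2(r-\rho_i)^2$. Everywhere, $v''\le K$ and $v'/r\le K$.

To construct $v$, fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,\frac32]$ and $0$ on $[2,\infty)$. Define $\psi$ on $(1,\infty)$ by
$$(\log\psi)'(t)=\frac{2\chi(t)}{t-1},\qquad \psi(2)=1 .$$
On $(1,\frac32]$ it is a multiple of $(t-1)^2$, and we extend it to $[\frac12,1]$ by the same formula.

Put $v_0(r)=\frac12(r-1)^2\psi(r/\delta)$ for $r\ge\delta/2$. Extend $v_0$ smoothly to $[0,\delta/2]$ so that $-C/\delta\le v_0'<0$ on $(0,\delta/2]$ and $v_0'$ is a multiple of $r$ near $0$. Since $(\log v_0)''<0$ on $(\delta,1)$, the function $v_0$ satisfies (V1) and (V2).

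Choose $K>\max\{\sup v_0'',\ \sup v_0'/r\}$. On a very short interval around each $\rho_i$, use a cutoff that decreases with $|r-\rho_i|$ to interpolate between $K(r-\rho_i)$ and $v_0'(r)$. Then restore the integral on each side of $\rho_i$ with a small bump. This keeps the sign of the derivative and keeps its slope at most $K$. It changes $v_0$ and $v_0'$ by arbitrarily little, so the resulting $v$ satisfies (V1)–(V3).

The eigenvalues of $\nabla^2V$ are $v''$ once, $v'/r$ with multiplicity $k$, and $K$ with multiplicity $d-k-1$. Thus $V\in\mathcal V_{k,d}$ with $M_i=\{|x|=\rho_i,\ y=0\}$. Moreover $-K'I\preceq\nabla^2V\preceq KI$ for some $K'>0$.

Under the repelling flow, the motion of $x$ does not depend on $y$. Write
$$r=|x|,\qquad \ell=|x\wedge\dot x|,\qquad E=\tfrac12|\dot x|^2+v(r),\qquad G^\rho=E-\tfrac\gamma2(r-\rho)\dot r .$$
When $\ell>0$, we have $|\dot x|^2=\dot r^2+\ell^2/r^2$, and direct differentiation gives
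$$\dot\ell=\gamma\ell,\qquad \ddot r=\gamma\dot r-v'(r)+\frac{\ell^2}{r^3},\qquad \dot E=\gamma|\dot x|^2\in[0,2\gamma E],\tag{6}$$
$$\dot G^\rho=\gamma\Big(G^\rho+\frac{\rho\,\ell^2}{2r^3}+\frac{r-\rho}2\,v'(r)-v(r)\Big).\tag{7}$$
In particular, $E$ is nondecreasing and $E/\ell^2$ is nonincreasing.

We say that two solutions $x_1,x_2$ *meet* at a given time if $r_1=r_2$ and $|\dot x_1|=|\dot x_2|$ at that time.

**Lemma 5.1.** *If $\delta$ is a sufficiently small absolute constant, the following holds for every $\gamma>0$. Let $x_1,x_2$ be repelling solutions with the same $\ell(t)>0$. Suppose that at some time $t_a$,*
$$\ell(t_a)\le\delta,\qquad r_1(t_a)<2\delta,\qquad E_i(t_a)\le\ell(t_a)^2/\rho_i^2\quad(i=1,2).$$
*Then they do not meet at any time $t\ge t_a$.*

The lemma is proved in Section 5.3. We now fix such a $\delta$.

**Step 2: Necessary conditions for a jump.** Let $\lambda$ be the largest real part of a root of $\lambda^2-\gamma\lambda+K$, so that $\gamma=(1+\theta)\lambda$. Put $L=\log(1/\sigma)$ and $s=\sigma L$, and define $t_\sigma$ by
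$$e^{-\lambda t_\sigma}=\sigma L^3 .$$
Let
$$\mathcal E=\{z:\ q\in D,\ q'\notin D,\ H(z)\le s^2,\ H(z')\le s^2,\ \ell(z)>0\}.$$
The set $\{\ell=0\}$ is null, so (2)–(4) give
$$J_\sigma\le C\sigma^{k-2d}\operatorname{vol}(\mathcal E)+Ce^{-L^2/2}.\tag{8}$$

Fix $z\in\mathcal E$, and let $x_1,x_2$ be the repelling solutions started from $z,z'$. By (1), they have the same $\ell(t)$ and meet at time $\tau$.

Choose closed intervals $I_i$ around $\rho_i$ on which $v$ is quadratic and $|r/\rho_i-1|\le0.01$. Let $\ell_*\le\delta$ be a small constant such that $v>\ell_*^2/\delta^2$ at their endpoints. Since $\ell(0)\le Cs$, for small $\sigma$ there is $t_a>0$ with $\ell(t_a)=\ell_*$.

We claim that, as long as $r_i$ remains in $I_i$ and $t\le\min(t_a,t_\sigma)$,
$$E_i(t)\le0.8\,\ell_*^2/\rho_i^2+o(1).\tag{9}$$
Here $o(1)\to0$ as $\sigma\to0$, uniformly in $\gamma$, $T$ and $z$.

Suppose first that $\gamma\le\sqrt K/2$. Then $|G^{\rho_i}-E_i|\le E_i/4$. By (7), $\frac d{dt}(G^{\rho_i}/\ell)\le0.6\,\dot\ell/\rho_i^2$. Therefore
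$$\tfrac34E_i(t)\le\tfrac54s^2e^{\gamma t}+0.6\,\ell(t)^2/\rho_i^2 .$$
Since $s^2e^{\gamma t_\sigma}=L^{-4}$, this proves (9).

Suppose next that $\gamma>\sqrt K/2$. The fundamental matrix of $\ddot\xi=\gamma\dot\xi-K\xi$ has norm at most $C(1+t)e^{\lambda t}$. Its explicit formula shows that $C$ is uniform over this range of $\gamma$. As $2\gamma-\lambda\ge\gamma$, variation of constants in (6) gives
$$|r_i-\rho_i|+|\dot r_i|\le C\big(s(1+t)e^{\lambda t}+\ell(t)^2\big).\tag{10}$$
Since $t_\sigma\le CL$, the first term is $O(1/L)$. Thus $E_i\le0.6\,\ell_*^2/\rho_i^2+C\ell_*^4+o(1)$, with $C$ independent of $\ell_*$. Taking $\ell_*$ small proves (9).

For small $\sigma$, (9) gives $E_i\le\ell_*^2/\rho_i^2$. Hence $r_i$ cannot leave $I_i$ up to time $\min(t_a,t_\sigma)$, and so $\tau>\min(t_a,t_\sigma)$. If $t_a\le t_\sigma$, Lemma 5.1 would rule out the meeting at time $\tau$. We conclude that $t_\sigma<t_a$ and $t_\sigma<\tau$. In particular,
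$$\ell(0)\le e^{-\gamma t_\sigma}=(\sigma L^3)^{1+\theta}.\tag{11}$$

At time $t_\sigma$, the two radii differ by at least $\frac12$, and $E_i\le1$. By (6), the later speeds are at most $\sqrt2\,e^{\gamma(t-t_\sigma)}$. A meeting at time $\tau$ therefore requires
$$e^{\gamma(\tau-t_\sigma)}\ge1+\gamma/6.\tag{12}$$

**Step 3: The case $\gamma\le2\sqrt K$.** Here $\theta=1$. Let $p_\perp$ be the $k$-dimensional component of the $x$-momentum orthogonal to $x$, so that $\ell=|x||p_\perp|$. On $\mathcal E$, the point $q$ is within $Cs$ of $M_1$ and $|p|\le2s$. By (11), $|p_\perp|\le C(\sigma L^3)^2$. Hence
$$\operatorname{vol}(\mathcal E)\le Cs^{2(d-k)}(\sigma L^3)^{2k},$$
and (8) gives $J_\sigma\le C\sigma^kL^{8d}$.

**Step 4: The case $\gamma>2\sqrt K$.** We show that $p\mapsto q'$ is injective and expands volume. The tool is the classical comparison argument for Riccati equations.

Let $B(t)$ be a continuous symmetric $d\times d$ matrix with $-K'I\preceq B\preceq KI$, and let
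$$\ddot Y=\gamma\dot Y-BY,\qquad Y(0)=0,\quad\dot Y(0)=I .$$
While $\dot Y$ is invertible, $P=Y\dot Y^{-1}$ satisfies $P(0)=0$ and
$$\dot P=I-\gamma P+PBP,\qquad \tfrac d{dt}\log\det\dot Y=d\gamma-\operatorname{tr}(BP).$$
By uniqueness, $P$ is symmetric. Each of its extreme eigenvalues $m$ satisfies, almost everywhere,
$$1-\gamma m-K'm^2\le\dot m\le1-\gamma m+Km^2 .$$
The lower bound is positive at $m=0$, and the upper bound vanishes at $m=1/\lambda$. Hence $0\preceq P\preceq I/\lambda$, and $\dot Y$ remains invertible for all time. Also $\dot m\ge1-(\gamma+K'/\lambda)m\ge1-C\gamma m$. Since $\gamma\tau\ge\lambda t_\sigma\ge1$, we obtain
$$P(\tau)\succeq\frac c\gamma I,\qquad \log\det\dot Y(\tau)\ge d\gamma\tau-\frac1\lambda\int_0^\tau\operatorname{tr}B_+\,dt.\tag{13}$$

*Injectivity.* Suppose that $(q,p)$ and $(q,\tilde p)$ give the same $q'$. The difference of their repelling trajectories is $Y_1(t)(p-\tilde p)$, where $B$ is the Hessian averaged over the segment joining the two trajectories. Their images under $S$ give a second solution $Y_2$ in the same way. Put $\xi=\dot Y_1(\tau)(p-\tilde p)$. By (1), $P_1(\tau)\xi=-P_2(\tau)\xi$. By (13), $\xi=0$, and so $p=\tilde p$.

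*Expansion.* Now let $Y_1,Y_2$ correspond to $B=\nabla^2V$ along the repelling trajectories from $z\in\mathcal E$ and from $z'$. By P2, the first block row of the inverse Jacobian of $\Phi^+_\tau$ at $z'$ is $e^{-\gamma\tau}(\dot Y_2^\top,\,-Y_2^\top)$. Differentiating (1) gives, with all matrices evaluated at $\tau$,
$$\frac{\partial q'}{\partial p}=e^{-\gamma\tau}\big(\dot Y_2^\top Y_1+Y_2^\top\dot Y_1\big)=e^{-\gamma\tau}\,\dot Y_2^\top(P_1+P_2)\dot Y_1 .$$

On $[0,t_\sigma]$ we have $r_i\in I_i$, so $\operatorname{tr}B_+\le(d-k)K+C|r_i-\rho_i|$. By (10), the last term has integral at most $C$ over this interval. On $[t_\sigma,\tau]$ we use $\operatorname{tr}B_+\le dK$. Since $K/\lambda=\theta\lambda$, (13) yields
$$\begin{aligned}\Big|\det\frac{\partial q'}{\partial p}\Big|&\ge c\gamma^{-d}\exp\Big(d\gamma\tau-2\theta\lambda\big[(d-k)t_\sigma+d(\tau-t_\sigma)\big]\Big)\\&=c\,(\sigma L^3)^{-(d-\theta d+2\theta k)}\cdot\gamma^{-d}e^{d(\gamma-2\theta\lambda)(\tau-t_\sigma)} .\end{aligned}$$
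We have $\gamma-2\theta\lambda=\sqrt{\gamma^2-4K}\ge\gamma(1-4K/\gamma^2)$. By (12), the factor after the dot is at least
$$\gamma^{-d}(1+\gamma/6)^{d(1-4K/\gamma^2)}\ge c,$$
uniformly over $\gamma>2\sqrt K$.

On $\mathcal E$, each of $q$ and $q'$ lies in a tube of volume at most $Cs^{d-k}$. Changing variables from $(q,p)$ to $(q,q')$ gives
$$\operatorname{vol}(\mathcal E)\le Cs^{2(d-k)}(\sigma L^3)^{d-\theta d+2\theta k}.$$
Substituting into (8) gives $J_\sigma\le C\sigma^{\theta k+(1-\theta)(d-k)}L^{8d}$.

The final assertion of the proposition follows from $0<\theta\le1$ and Proposition 3.1. ∎

### 5.3 Proof of Lemma 5.1

In this proof, $c$ and $C$ are absolute constants, independent of $\delta$, $K$ and $\gamma$. The idea is that the inner solution escapes its well at a much smaller angular momentum than the outer one, and keeps this head start at all later times.

Put $g=\gamma/2$ and $X=(x,\dot x)$. By (V2), $1+|X|^2$ and $1+E$ are comparable. Also by (V2), there is an absolute $\Lambda\ge8$ such that
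$$|b'|+|(r-1)b'-2b|\le\frac{\Lambda^2\delta^2}{2r^3}\qquad(r>0).\tag{14}$$
We assume $\Lambda\delta<\frac12$. With $w=r-1$, the equations of motion take two forced linear forms:
$$\ddot x=\gamma\dot x-x+f,\qquad f=(1-b'(r))\,x/r,\tag{15}$$
$$\ddot w=\gamma\dot w-w+\varphi,\qquad\varphi=\ell^2/r^3-b'(r).\tag{16}$$

By (6), $E_i\le\ell^2/\rho_i^2$ for all $t\ge t_a$. Hence $r_2\ge\ell/|\dot x_2|\ge1/\sqrt2$, and $|f|\le2$ along $x_2$.

Suppose that the solutions meet at a time $t^*\ge t_a$. Then $r_1$ has crossed $2\delta$, so
$$\ell(t^*)^2\ge E_2(t^*)=E_1(t^*)\ge v(2\delta)\ge\tfrac14 .$$
Define $t_0$ by $\ell(t_0)=\frac12$. Then $t_a<t_0\le t^*$ and $|X_2(t_0)|\le C$. We derive a contradiction in each of three ranges of $\gamma$.

**Step 1: The case $\gamma\ge2$.** Let $u$ solve $\ddot u=\gamma\dot u-u$ with $u(0)=0$ and $\dot u(0)=1$. Explicitly, $u=e^{gt}\sinh(\nu t)/\nu$ with $\nu=\sqrt{g^2-1}$, read as $te^t$ when $g=1$. For $t\ge0$ we have $0\le u\le\dot u$ and $\ddot u\ge g\dot u$. For any starting time $t'$, solutions of (16) satisfy
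$$\dot w(t)=-w(t')\,u(t-t')+\dot w(t')\,\dot u(t-t')+\int_{t'}^t\dot u(t-h)\varphi(h)\,dh .\tag{17}$$
The same formula holds for (15). Applied to $x_2$, it gives
$$|\dot x_2(t)|\le C\big(1+\ell(t')\big)\,\dot u(t-t')\qquad(t\ge t'\ge t_a).\tag{18}$$

Let $t_2\le t^*$ be the first time after $t_a$ at which $r_1=\frac12$, and put $\ell_2=\ell(t_2)$. From its last visit to $2\delta$ before $t_2$ until $t_2$, the solution $x_1$ moves outward in a region where $v'<0$. So $|\dot x_1|/\ell$ is nondecreasing during that time, and $|\dot x_1(t_2)|\ge\ell_2/(2\delta)$.

Also $|\dot x_1(t_2)|\ge\frac12$, because $E_1(t_2)\ge\frac14$ and $v(\frac12)=\frac18$. The tangential speed at $t_2$ is $2\ell_2\le4\delta|\dot x_1(t_2)|$. Therefore
$$\dot r_1(t_2)\ge\tfrac14\max(1,\ell_2/\delta).$$
We have $w(t_2)=-\frac12$, and $\varphi\ge-\delta^2$ while $r_1\ge2\delta$. By (17),
$$\dot r_1(t)\ge\dot r_1(t_2)\,\dot u(t-t_2)>0$$
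for as long as $r_1\ge2\delta$, and hence for all $t\ge t_2$.

Take $t'=\max(t_0,t_2)$. Since $\ddot u\ge g\dot u$,
$$\dot u(t^*-t_2)\ge\big(\ell(t')/\ell_2\big)^{1/2}\,\dot u(t^*-t').$$
Comparing speeds at $t^*$ by means of (18) gives
$$\max(1,\ell_2/\delta)\,\big(\ell(t')/\ell_2\big)^{1/2}\le C\big(1+\ell(t')\big).$$
If $\ell_2\ge\frac12$, this implies $\delta^{-1}\le C$. If $\ell_2<\frac12$, it implies $\delta^{-1/2}\le C$, because $\max(1,\ell_2/\delta)\ge(\ell_2/\delta)^{1/2}$. Both are false for small $\delta$.

**Step 2: A lower bound for all $\gamma<2$.** Define $t_1\in(t_a,t_0)$ by $\ell(t_1)=\Lambda\delta$. Along $x_1$, equation (7) with $\rho=1$ reads
$$\dot G^1=\gamma\Big(G^1+\frac{\ell^2}{2r^3}+\frac{(r-1)b'}2-b\Big).$$

We first check that $G^1(t_1)\ge\frac14$. If $r_1(t_1)\le2\delta$, then $E_1(t_1)\ge\Lambda^2/8\ge8$, and $G^1\ge E_1-\sqrt{2E_1}\ge4$ at $t_1$.

Otherwise, consider the last time before $t_1$ at which $r_1=2\delta$. At that time $\dot r_1\ge0$, so $G^1\ge E_1\ge\frac14$. From then until $t_1$ we have $\dot G^1\ge\gamma(G^1-2\delta^2)$, so the bound persists.

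For $t\ge t_1$, (14) gives $\dot G^1\ge\gamma G^1$. Thus, along $x_1$,
$$G^1(t)\ge\tfrac14e^{\gamma(t-t_1)}=\frac{\ell(t)}{4\Lambda\delta}\qquad(t\ge t_1).\tag{19}$$

**Step 3: The case $\gamma\le1$.** Along $x_2$, let $R=G^0+3$. Since $r_2\ge1/\sqrt2$, (V2) gives
$$R\ge\tfrac14|X_2|^2-r_2+3\ge1+\tfrac18|X_2|^2 .$$
It also gives $rv'/2-v\le r/2$ along $x_2$. By (7), $\dot R\le\gamma(R+\sqrt{2R})$. Hence $\sqrt R+\sqrt2$ grows at exponential rate at most $g$.

Starting from $t_0$, we obtain $1+|X_2(t^*)|^2\le C\ell(t^*)$. At the meeting time $|X_1|=|X_2|$, and we always have $G^1\le C(1+|X|^2)$. So (19) implies $\delta^{-1}\le C$, which is false for small $\delta$.

**Step 4: The case $1<\gamma<2$.** Near $\gamma=2$ the orbits become very eccentric, so we must also track their phases. Put
$$A=\begin{pmatrix}0&I\\-I&\gamma I\end{pmatrix},\qquad N=A-gI,\qquad\omega=\sqrt{1-g^2},\qquad a(t)=\frac{\sin\omega t}\omega .$$
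Then $e^{tA}=e^{gt}(\cos(\omega t)I+a(t)N)$, and $a$ is $1$-Lipschitz. In particular, $\|e^{-tA}\|\le C(1+t)e^{-t/2}$ for $t\ge0$.

Consider a solution of (15) with $|X(t')|\le C$ and $\int_t^{t+1}|f|\le C$ for all $t\ge t'$. Set
$$\zeta=X(t')+\int_{t'}^\infty e^{(t'-h)A}\,(0,f(h))\,dh .$$
Variation of constants gives
$$|\zeta|\le C,\qquad|X(t)-e^{(t-t')A}\zeta|\le C\quad(t\ge t').\tag{20}$$
For $x_2$ we may take $t'=t_0$, and we obtain
$$|X_2(t^*)|\le Ce^{g(t^*-t_0)}\big(1+|a(t^*-t_0)|\big).\tag{21}$$

We next verify the hypotheses of (20) for $x_1$, with $t'=t_1$. From $E_1\le\ell^2/\delta^2$ we get $|X_1(t)|\le Ce^{\gamma(t-t_1)}$ for $t\ge t_1$. By (14), for these times,
$$\varphi\ge\frac{\ell^2}{2r_1^3},\qquad |b'(r_1)|\le e^{-2\gamma(t-t_1)}\varphi .$$
Integrating (16) gives $\int_t^{t+1}\varphi\le Ce^{\gamma(t-t_1)}$. Hence $\int_t^{t+1}|f|\le C$, and (20) applies. From now on, $\zeta$ is the vector that it provides for $x_1$.

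The quadratic form $Q(X)=\frac12|X|^2-g\,x\cdot\dot x$ satisfies
$$Q(e^{tA}\zeta)=e^{\gamma t}Q(\zeta),\qquad Q(X)\le|X|^2,\qquad 2Q(X)\le|X|\,|NX| .$$
The last inequality follows from $NX=(\dot x-gx,\ g\dot x-x)$ and the Cauchy–Schwarz inequality.

We have $|G^1-Q(X_1)|\le C(1+|X_1|)$, and (20) shows that $|X_1(t)|=o(e^{\gamma t})$. Letting $t\to\infty$ in (19) therefore gives $Q(\zeta)\ge\frac14$. It follows that $|N\zeta|\ge c$, and that
$$e^{-gt}|e^{tA}\zeta|\ge\max\big\{\tfrac12,\ c|a(t)|-C\big\}\ge c\,(1+|a(t)|).$$
By (20),
$$|X_1(t^*)|\ge c\,e^{g(t^*-t_1)}\big(1+|a(t^*-t_1)|\big)-C.\tag{22}$$

Put $\Delta=t_0-t_1$. Since $a$ is $1$-Lipschitz,
$$1+|a(t^*-t_0)|\le(1+\Delta)\big(1+|a(t^*-t_1)|\big).$$
As $|X_1(t^*)|=|X_2(t^*)|$, the bounds (21) and (22) force $e^{g\Delta}\le C(1+\Delta)$. But $g>\frac12$ and $\Delta\ge\frac12\log\frac1{2\Lambda\delta}$, so this is false for small $\delta$. ∎

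### 5.4 Proof of Proposition 3.3

Let $\ell(z)=|x||p_\perp|$, where $p_\perp$ is the $j$-dimensional component of the $x$-momentum orthogonal to $x$. Drifts preserve $\ell$. Kicks do too, because $\nabla_xV$ is parallel to $x$. Each scaling or conformal flow multiplies $\ell$ by some factor $\alpha>0$ and multiplies volume by $\alpha^d$. Since $S$ preserves volume, these factors have product one, and
$$\ell(z')=\ell(z).$$

Fix a small constant $s$. By (4), up to an error $Ce^{-c/\sigma^2}$ we may restrict (3) to $H(z),H(z')\le s^2$. On this set, $q$ is close to $M_1$, so $|x|\ge c$. Likewise $q'$ is close to $M_2\subset\{x=0\}$, so $|x'|^2\le CV(q')$. Therefore
$$c|p_\perp|\le\ell(z)=\ell(z')\le|x'||p'|\le CH(z').$$
It follows that $\max\{H(z),H(z')\}\ge\frac12(H(z)+c|p_\perp|)$.

Insert this bound into (3) and integrate over $p$ first. The $j$ coordinates of $p_\perp$ contribute at most $C\sigma^{2j}$, and the other momentum coordinates contribute at most $C\sigma^{d-j}$. The integral over $q$ contributes at most $C\sigma^{d-k}$. Dividing by $Z_\sigma\asymp\sigma^{2d-k}$ gives $J_\sigma(S)\le C\sigma^j$, with $C$ independent of $S$. ∎
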